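\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\IL}{\mathcal I_{\mathrm L}}
\newcommand{\IU}{\mathcal I_{\mathrm U}}
\newcommand{\dist}{\operatorname{dist}}

\title{Global Linear Convergence of Conjugate SMO\\ and Its Exact Worst-Case Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjugate SMO is known to converge linearly in the limit if the kernel matrix is positive definite, the solution is non-degenerate and working pairs are chosen by the first order rule. We prove an explicit linear rate that holds from any feasible starting point, for every positive semidefinite kernel matrix, without non-degeneracy, and also for the second order rule used in practice. For $N$ patterns and condition number $\kappa$, the bound is $O(\kappa N^{3/2})$ iterations per digit of accuracy, multiplied under the second order rule by the ratio between the largest and smallest pattern distances. We also show that the order $\kappa N^{3/2}$ cannot be improved for either rule when $\kappa$ is large. The slow runs come from an interaction between conjugate directions and clipping.
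\end{abstract}

\section{Introduction}

Kernel Support Vector Machines (SVMs) are usually trained by Sequential Minimal Optimization (SMO), which changes two dual multipliers at a time \citep{fan}. Its iterations are cheap, but many of them may be needed. To reduce their number, \citet{torres} proposed Conjugate SMO (CSMO), where the SMO direction is made conjugate to the preceding search direction. They reported shorter training times on most of their datasets, and the idea was later extended to three-term recurrences \citep{yu}.

The theory of CSMO is more limited than its use. The main result of \citet{torres} is asymptotic linear convergence for a positive definite kernel matrix, a non-degenerate solution and first order pair selection. It does not estimate the rate or the moment at which it sets in, and it does not cover the second order selection of their implementation.

The obstacle to a global rate is clipping. A step that ends on the boundary of the box can be arbitrarily short, and it may just pass a tiny multiplier from one index to another. These are the swap steps of pairwise Frank--Wolfe, for which \citet{lacoste} give a factorial bound. \citet{ramesh} raise the possibility that SMO needs exponentially many truncated steps.

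Global rates are available for several related methods. \citet{list} obtain $O(\log(1/\epsilon))$ iterations for strictly convex problems, and $O(1/\epsilon)$ in general, for suitably implemented steepest descent decomposition methods, which include first and second order LIBSVM. \citet{ramesh} prove linear rates for greedy rules that take the distance to the bounds into account. More recently, \citet{gupta} avoids swaps through away steps, and \citet{lee} analyze a safeguarded almost cyclic method under quadratic growth. If the offset is dropped, the equality constraint disappears and cyclic coordinate descent converges linearly for any kernel \citep{wang,gladin}. None of these works deals with conjugate directions, which move many multipliers at once.

Here we study CSMO without modifying it. Our contributions are:
\begin{enumerate}
\item A global, explicit linear rate for first and second order CSMO that requires neither positive definiteness nor non-degeneracy, and a bound on the stopping time that involves no condition number (Proposition~\ref{main}).
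\item An explicit contraction factor per iteration in the final phase of a non-degenerate problem, again for both rules (Proposition~\ref{local}).
\item Problems on which the orders of both global bounds are attained (Proposition~\ref{lower}). In particular, $3/2$ is the exact exponent of $N$.
\end{enumerate}

Section~\ref{sec:svm} fixes the notation and describes the algorithm. Section~\ref{sec:conv} proves the upper bounds and Section~\ref{sec:worst} the lower ones. We close with a short discussion.

\section{SVMs for Classification and Regression}\label{sec:svm}

\subsection{Primal and Dual Problems}

We use the formulation of \citet{torres}, which covers classification and regression. Given $N\ge2$ patterns $X_i$ in feature space, labels $y_i=\pm1$, scalars $s_i$ and $C>0$, the primal problem is
\[
\min_{w,b}\ \tfrac12\|w\|^2+C\sum_i\max\{0,\,s_i-y_i(\ip{w}{X_i}+b)\}.
\]
Let $K_{ij}=\ip{X_i}{X_j}$ and $\|z\|_K^2=z\cdot Kz$. In the signed multipliers $\beta_i=y_i\alpha_i$, the dual is
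\begin{equation}\label{dual}
\min_\beta\ \Theta(\beta)=\tfrac12\|\beta\|_K^2-\sum_iy_is_i\beta_i
\quad\text{subject to}\quad \sum_i\beta_i=0,\quad 0\le y_i\beta_i\le C,
\end{equation}
and $w=\sum_i\beta_iX_i$. Each $\beta_i$ ranges over an interval of length $C$, and we call it \emph{free} if it lies in the interior.

Let $\IL$ be the set of indices not at their upper end, and $\IU$ the set of those not at their lower end. With $g=\nabla\Theta(\beta)$, put
\[
m=\min_{i\in\IL}g_i,\qquad M=\max_{i\in\IU}g_i,\qquad \Delta=\max\{0,M-m\}.
\]
A feasible point is optimal if and only if its violation $\Delta$ is zero. We write $\mathcal B^*$ for the set of dual minima and $h(\beta)=\Theta(\beta)-\min\Theta$ for the gap.

Every problem \eqref{dual} has a constant $\mu>0$ such that
\begin{equation}\label{growth}
h(\beta)\ge\tfrac\mu2\dist(\beta,\mathcal B^*)^2\qquad\text{for all feasible }\beta .
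\end{equation}
This is well known \citep[see, e.g.,][]{necoara}, and we recall the reason. For a minimum $\beta^*$ with gradient $g^*$,
\[
h(\beta)=g^*\cdot(\beta-\beta^*)+\tfrac12\|\beta-\beta^*\|_K^2,
\]
and both terms are nonnegative. Thus $\|w-w^*\|^2\le2h$, and $\mu=\lambda_{\min}(K)$ is valid if $K$ is positive definite. In general, $\mathcal B^*$ is cut out of the feasible set by the equations $g^*\cdot(\beta-\beta^*)=0$ and $K^{1/2}(\beta-\beta^*)=0$. By the theorem of \citet{hoffman}, the distance to the solutions of a consistent finite system of linear equations and inequalities is at most a constant times the residual. Hence $\dist(\beta,\mathcal B^*)$ is at most a constant times $h+\sqrt{2h}$. Since $h$ is bounded on the feasible set, \eqref{growth} follows.

If $\beta'$ is also feasible, then $\beta_i>\beta'_i$ implies $i\in\IU$, and $\beta_i<\beta_i'$ implies $i\in\IL$. Therefore
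\begin{equation}\label{lin}
g\cdot(\beta-\beta')\le\tfrac12\Delta\|\beta-\beta'\|_1.
\end{equation}
Take for $\beta'$ the minimum nearest to $\beta$. The left side is then at least $h$, and $\|\beta-\beta'\|_1$ is at most both $NC$ and $\sqrt{2Nh/\mu}$. This gives
\begin{equation}\label{gap}
h\le\frac N2\min\Big\{\frac{\Delta^2}{\mu},\,C\Delta\Big\}.
\end{equation}

We measure the size of the kernel by
\[
D=\max_{i,j}\|X_i-X_j\|,\qquad
\Lambda=\max\Big\{\|z\|_K^2:\ \|z\|=1,\ \sum_iz_i=0\Big\},
\]
so that $D^2\le2\Lambda\le2\lambda_{\max}(K)$. We exclude the trivial case $D=0$.

\subsection{Conjugate SMO}

At a non-optimal iterate $\beta^k$, both selection rules take $L\in\IL$ with $g^k_L=m_k$. The \textbf{first order} rule takes $U\in\IU$ with $g^k_U=M_k$. The \textbf{second order} rule maximizes the score $(g^k_u-g^k_L)^2/\|X_u-X_L\|^2$ over those $u\in\IU$ with $g^k_u>g^k_L$. As in \citet{fan}, a zero denominator is replaced by a small constant, which we take in $(0,D^2]$. Ties are broken arbitrarily.

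Put $d^k=e_L-e_U$ and $v_k=g^k_U-g^k_L$. Let $\theta=1$ for the first order rule. For the second order rule, define $\theta\in(0,1]$ so that $\theta^2D^2$ is the smallest denominator over all pairs of distinct indices. Comparing the chosen pair with a first order one shows that both rules satisfy
\begin{equation}\label{rule}
v_k\ge\theta\Delta_k,\qquad Dv_k\ge\|d^k\|_K\,\Delta_k .
\end{equation}

The CSMO update is $\beta^{k+1}=\beta^k+\rho_kp^k$, where
\[
p^k=d^k+\gamma_kp^{k-1},\qquad
\gamma_k=-\frac{d^k\cdot Kp^{k-1}}{\|p^{k-1}\|_K^2},\qquad
\rho_k=\min\Big\{\frac{v_k}{\|p^k\|_K^2},\ \bar\rho_k\Big\}.
\]
Here $\bar\rho_k$ is the largest feasible step and $v_k/0=\infty$. The iteration is \emph{clipped} if $\rho_k=\bar\rho_k$. At $k=0$, and after each clipped iteration, the method restarts with $p^k=d^k$. If a minimum is reached, we regard the sequence as constant from then on.

\subsection{Properties of One Iteration}

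After an unclipped iteration we have $g^k\cdot p^{k-1}=0$ and $p^k\cdot Kp^{k-1}=0$. These are the two orthogonality conditions of \citet{torres}. They give $g^k\cdot p^k=-v_k$ and $\|p^k\|_K\le\|d^k\|_K$, which also hold at a restart. The decrease of $\Theta$ is therefore at least $\rho_kv_k/2$. Writing $\ell_k=\|\beta^{k+1}-\beta^k\|_K$ and using \eqref{rule}, we obtain
\begin{align}
h_k-h_{k+1}&\ge\ell_k\Delta_k/(2D)&&\text{at every iteration},\label{gain}\\
\Delta_k&\le D\ell_k&&\text{at an unclipped iteration}.\label{unclipped}
\end{align}

An unclipped iteration leaves free all the multipliers it moves. Hence the support of $p^k$ contains only $L$, $U$ and free indices, and so
\begin{equation}\label{support}
m_k\le g_i^k\le M_k\qquad\text{whenever }p_i^k\ne0.
\end{equation}
It follows that $g^k\le M_k$ on the new set $\IU$ and $g^k\ge m_k$ on the new set $\IL$. By Cauchy--Schwarz, each difference $g_i-g_j$ changes by at most $D\ell_k$. Thus
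\begin{equation}\label{drift}
\Delta_{k+1}\le\Delta_k+D\ell_k .
\end{equation}

\section{Convergence of Conjugate SMO}\label{sec:conv}

\subsection{Global Linear Convergence}

Our main convergence result is the following.

\begin{proposition}\label{main}
Let $K$ be positive semidefinite, and run first or second order CSMO from any feasible point. Put
\[
T=\Big\lceil\frac{300}{\theta}\,N^{3/2}\Big(1+\frac{D\sqrt\Lambda}{\mu}\Big)\Big\rceil .
\]
Then, for every $k\ge0$,
\begin{equation}\label{rate}
\min_{j\le k}\Delta_j\le2^{-\lfloor k/T\rfloor}\Delta_0,\qquad
h_k\le\frac{N\Delta_0^2}{2\mu}\,4^{-\lfloor k/T\rfloor}.
\end{equation}
Hence $\|w^k-w^*\|$ and $\dist(\beta^k,\mathcal B^*)$ tend to zero linearly, and the whole sequence $\beta^k$ converges linearly whenever the dual minimum is unique. Moreover, for $0<\epsilon\le\Delta_0$, an iterate with $\Delta_k\le\epsilon$ is reached in at most
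\begin{equation}\label{stop}
\frac{300}{\theta}\,N^{3/2}\Big(\Big\lceil\log_2\frac{\Delta_0}{\epsilon}\Big\rceil+\frac{2CD\sqrt\Lambda}{\epsilon}\Big)
\end{equation}
iterations.
\end{proposition}

If $K$ is positive definite with condition number $\kappa$, the choice $\mu=\lambda_{\min}(K)$ gives $D\sqrt\Lambda/\mu\le\sqrt2\kappa$, and so $T=O(\kappa N^{3/2}/\theta)$. For a classification problem started at zero, $\Delta_0=2$.

Everything rests on a bound for the time needed to halve the violation.

\begin{proposition}\label{halving}
Let $\Delta=\Delta_{k_0}>0$. If $\Delta_k>\Delta/2$ for $k_0\le k<k_0+J$, then
\[
J\le\frac{300}{\theta}\,N^{3/2}\Big(1+D\sqrt\Lambda\,\min\Big\{\frac1\mu,\frac C\Delta\Big\}\Big).
\]
\end{proposition}

To deduce Proposition~\ref{main}, split the run into phases, each ending as soon as its initial violation has been halved. No phase is longer than $T$, which is the first inequality in \eqref{rate}. The second follows from \eqref{gap}, since $h_k$ does not increase. At most $\lceil\log_2(\Delta_0/\epsilon)\rceil$ phases start with a violation above $\epsilon$, and the reciprocals of those violations add up to at most $2/\epsilon$. This gives \eqref{stop}.

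We prove Proposition~\ref{halving} with a potential. One of its terms counts free multipliers, as in the usual count of drop steps \citep{lacoste}. The other two measure how much can still be achieved by swaps if the gradient does not change.

\begin{proof}
Put $a=\Delta/2$ and
\[
\psi(t)=\ln\Big(1+\frac{\max\{t,0\}}{a}\Big),\qquad \chi(t)=1+\ln N+\frac{t}{Na}.
\]
For $t\ge0$ we have $\psi(t)\le\ln(N+t/a)\le\chi(t)-1$. From $\ln N\le2\sqrt N-2$ we also get
\begin{equation}\label{chi}
\chi(2a)\le2\sqrt N,\qquad \chi(t)\le2\sqrt N\,t/a\quad\text{for }t\ge a .
\end{equation}

A \emph{matching} for an index set $S$ is a possibly empty family of disjoint pairs $(i,j)$ with $i\in S$ and $j\notin S$. Let $\Phi(S,g)$ be the largest value of $\sum\psi(g_i-g_j)$ over these matchings. At $\beta^k$, let $S_1^k=\IU$ and let $S_2^k$ be the complement of $\IL$. The number of free multipliers is $F_k=|S_1^k|-|S_2^k|$. Define
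\[
\Psi_k=\Phi(S_1^k,g^k)+\Phi(S_2^k,g^k)+F_k\,\chi(\Delta_k)\ge0 .
\]
If $S$ is any of $S_1^k,S_2^k,S_1^{k+1},S_2^{k+1}$, the definitions and \eqref{support} give
\begin{equation}\label{cut}
g^k_i-g^k_j\le\Delta_k\qquad(i\in S,\ j\notin S).
\end{equation}
A matching has at most $N/2$ pairs, so $\Psi_{k_0}\le N\ln3+2N^{3/2}\le3N^{3/2}$.

We go from $\Psi_k$ to $\Psi_{k+1}$ by updating first the sets and $F_k$, and then $g^k$ and $\Delta_k$.

\emph{Updating the sets.} We speak of a \emph{release} when a multiplier leaves an end of its interval, and of a \emph{capture} when it reaches one. Each such event changes the membership of one index in one of the two sets.

Take an optimal matching for a new set and delete the pairs that contain an index whose membership has changed. What remains is a matching for the old set. By \eqref{cut}, each event therefore raises the $\Phi$ terms by at most $\psi(\Delta_k)$. Counting the change in $F_k$ as well, a release adds at most $2\chi(\Delta_k)-1$ to the potential, and a capture lowers it by at least $1$.

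Call iteration $k$ \emph{long} if it is unclipped or follows an unclipped one. Only $L$ and $U$ can be released, so a long iteration adds at most $4\chi(\Delta_k)-2$.

Any other iteration is clipped and has $p^k=d^k$. If it has no release, it lowers the potential by at least $1$. If $L$ is released, it has room $C$ to increase, so the step ends with $U$ at its lower end. Then $S_1$ exchanges $U$ for $L$, and $S_2$ either does the same (if $\rho_k=C$) or does not change. If $U$ is released, the same holds with the roles of $S_1$ and $S_2$ reversed. In both cases $F_{k+1}=F_k$.

We claim that an exchange $S'=(S\setminus\{U\})\cup\{L\}$ satisfies
\begin{equation}\label{swap}
\Phi(S',g^k)\le\Phi(S,g^k)-\theta/2 .
\end{equation}
Take an optimal matching for $S'$ whose pairs all have positive gradient difference. It does not contain $(L,U)$. If it involves $L$ or $U$, interchange these two indices. Otherwise, add the pair $(U,L)$. Either way we obtain a matching for $S$ in which no term has decreased. At least one term has gone from $\psi(t)$ to $\psi(t+v_k)$ for some $t\ge0$, and $t+v_k\le\Delta_k$ by \eqref{cut}. Since $a<\Delta_k$,
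\[
\psi(t+v_k)-\psi(t)\ge\frac{v_k}{a+t+v_k}\ge\frac{v_k}{2\Delta_k}\ge\frac\theta2,
\]
which proves \eqref{swap}.

\emph{Updating the gradient.} Let $z$ be the orthogonal projection of $g^{k+1}-g^k$ onto the vectors with zero sum. Then
\[
\|z\|^2=z\cdot K(\beta^{k+1}-\beta^k)\le\sqrt\Lambda\,\|z\|\,\ell_k,
\]
so $\|z\|_1\le\sqrt{N\Lambda}\,\ell_k$. Adding a constant to all entries of $g$ does not change $\Phi$. Besides, $\psi$ is $1/a$-Lipschitz and a matching uses each index at most once. Each $\Phi$ term thus grows by at most $\sqrt{N\Lambda}\,\ell_k/a$. By \eqref{drift}, the third term grows by at most $D\ell_k/a\le\sqrt{N\Lambda}\,\ell_k/a$.

\emph{Summation.} We have shown that
\begin{equation}\label{pot}
\Psi_{k+1}-\Psi_k\le-\frac\theta2+\frac{3\sqrt{N\Lambda}\,\ell_k}{a}+4\chi(\Delta_k)\,\mathbf 1_{\{k\text{ long}\}} .
\end{equation}
Let $\ell$ be the sum of $\ell_k$ over the $J$ iterations. An unclipped iteration has $\Delta_k\le D\ell_k$. The one after it has $\Delta_{k+1}\le2D\ell_k$, by \eqref{unclipped} and \eqref{drift}. Treating $k_0$ separately, the violations of the long iterations add up to at most $\Delta+3D\ell$. Summing \eqref{pot} and using \eqref{chi},
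\[
\frac{\theta J}{2}\le3N^{3/2}+16\sqrt N+\big(3\sqrt{N\Lambda}+24\sqrt N D\big)\frac\ell a
\le11N^{3/2}+37\sqrt{N\Lambda}\,\frac\ell a .
\]
Finally, \eqref{gain} and \eqref{gap} give $\ell/a\le2Dh_{k_0}/a^2\le4ND\min\{1/\mu,C/\Delta\}$, and the result follows.
\end{proof}

\subsection{The Non-degenerate Case}

A minimum $\beta^*$ is \emph{non-degenerate} if, for some number $\nu$, we have $g_i^*=\nu$ at the free indices, $g_i^*>\nu$ at those at their lower end and $g_i^*<\nu$ at those at their upper end. This is the condition used by \citet{torres}.

\begin{proposition}\label{local}
With either rule, every unclipped iteration satisfies
\[
h_{k+1}\le\Big(1-\frac{\mu}{ND^2}\Big)h_k .
\]
If the dual minimum is unique and non-degenerate, only finitely many iterations are clipped.
\end{proposition}

\begin{proof}
The inequality follows from \eqref{gain}, \eqref{unclipped} and \eqref{gap}. For the second claim we may assume that the minimum is never reached. By Proposition~\ref{main}, $\beta^k\to\beta^*$ and $\liminf\Delta_k=0$. Let $\mathcal H$ be the set of free indices of $\beta^*$. They are free at $\beta^k$ for all large $k$.

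Suppose that $\beta_i^*$ is at its lower end and $\beta_i^k$ is not. By the equality constraint, $\beta_j^k<\beta_j^*$ for some $j$. Then $i\in\IU$, $j\in\IL$ and $g_j^*\le\nu<g_i^*$. For large $k$, this forces $\Delta_k$ to exceed a fixed positive number. Upper ends are treated in the same way. Hence there are arbitrarily large $k$ at which $\beta^k$ agrees with $\beta^*$ outside $\mathcal H$.

At such a large $k$, the inequality $g_L^k<g_U^k$ forces $L,U\in\mathcal H$. Then $p^k$ is supported on $\mathcal H$, whose multipliers remain free. So the iteration is unclipped, and the same situation holds at $k+1$.
\end{proof}

\section{Worst-Case Problems}\label{sec:worst}

The final phase of a non-degenerate problem thus takes $O(\kappa N)$ iterations per digit. One may suspect that the extra factor $\sqrt N$ in Proposition~\ref{main} comes from the proof. It does not.

\begin{proposition}\label{lower}
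There are absolute constants $c>0$ and $N_0$ such that the following holds for every $N\ge N_0$, for both selection rules and for any way of breaking ties.
\begin{enumerate}
\item[(a)] For every sufficiently large $\kappa$, depending on $N$, there is a problem \eqref{dual} with $\theta\ge c$ and with $K$ positive definite of condition number at most $\kappa$, which has the following property. For every $\bar k$, some feasible starting point with $\Delta_0\ge1$ gives
\[
h_k\ge c\,\frac{N\Delta_0^2}{\lambda_{\min}(K)}\exp\Big(-\frac{k}{c\,\kappa N^{3/2}}\Big)\qquad(0\le k\le\bar k).
\]
\item[(b)] For every $C\ge N$ there are a problem \eqref{dual} with $\theta\ge c$ and $\lambda_{\max}(K)\le1/c$, and a feasible starting point with $\Delta_0\le2$, such that $\Delta_k>1$ for all $k\le c\,CN^{3/2}$.
\end{enumerate}
\end{proposition}

Part (a) matches \eqref{rate}, and part (b) matches \eqref{stop} at a fixed tolerance.

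The idea is as follows. With $G$ of order $\sqrt N$, a run of $G$ conjugate steps can carry the primal vector along a half circle whose radius is of order $G$, while $\Theta$ decreases by only $O(G)$. This reverses the gradients of two large groups of multipliers. CSMO then spends $G^2$ clipped iterations moving tiny masses from one group to the other. We first build a singular problem on which this repeats periodically, and then perturb it. Prescribing a cyclic trajectory and fitting an objective to it is a familiar way to obtain lower bounds for momentum methods \citep{goujaud,kuruzov}.

\subsection{A Singular Problem}

Let $G=\lfloor\sqrt{N/13}\rfloor$ and $n=2G(2G+1)+1$. We shall fix a small absolute constant $\eta>0$ and then take $N$ large.

We work with shifted multipliers $z_i$ of zero sum. Each has a pattern $\phi_i$, and $K_0$ is the Gram matrix of the patterns. The \emph{position} is $x=x^0+\sum_iz_i\phi_i$, and the $i$th gradient entry is $\ip{\phi_i}{x}$ plus a constant that we may choose. Some multipliers, called \emph{sites}, must be nonnegative. For now there are no other bounds. The patterns lie in the orthogonal sum of a plane, $G$ blocks, a ring space and some private directions, which we now describe.

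\paragraph{The plane.}
Let $R(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. For integer $k$, put
\[
Y_k=\eta G\,\Big(-\cos\pi R\big(\tfrac{k}{G-2}\big),\ \sin\pi R\big(\tfrac{k}{G-2}\big)\Big),\qquad P_k=Y_k-Y_{k-1}.
\]
Then $Y_G=-Y_0$ and $P_0=P_{G-1}=P_G=0$. Since $R'$ is bounded and Lipschitz, and all $Y_k$ have the same norm,
\begin{equation}\label{circle}
\|P_k\|=O(\eta),\qquad\|P_k-P_{k-1}\|=O(\eta/G),\qquad\ip{P_k}{Y_k}=\tfrac12\|P_k\|^2 .
\end{equation}
Put also $\omega=(0.6/(\eta G),0)$, $\omega'=1.1\,\omega$ and $\zeta=\ip{\omega}{\omega'}$. We have $\ip{\omega}{Y_0}=-0.6$, and $0<\zeta<10^{-3}$ for large $N$.

\paragraph{The blocks.}
For $1\le j\le G$, block $j$ is spanned by unit vectors $u_{j,1},\dots,u_{j,G}$ with
\[
\ip{u_{j,k}}{u_{j,k+1}}=-\ip{P_k}{P_{k+1}},\qquad
\ip{u_{j,k}}{u_{j,k+2}}=\ip{P_k}{Y_{k+1}+\omega'},
\]
and $\ip{u_{j,k}}{u_{j,l}}=0$ for $|k-l|>2$. By \eqref{circle}, the prescribed products are $O(\eta^2+1/G)$. The Gram matrix is thus strictly diagonally dominant, so these vectors exist and are linearly independent. Put $r_{j,k}=u_{j,k}+P_k$ and $r_{j,0}=0$. The products were chosen so that, for $1\le k\le G$,
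\begin{equation}\label{rotor}
\ip{r_{j,k}}{r_{j,k-1}}=0,\qquad
\Big\langle r_{j,k},\ Y_k+\omega'-\sum_{l>k}u_{j,l}\Big\rangle=0 .
\end{equation}

\paragraph{The ring.}
The ring space has an orthogonal basis $b_i$, $i\in\mathbb Z_n$, with $\|b_i\|^2=200$. A \emph{period} will consist of $2G$ \emph{rounds} $(j,\sigma)$, in the order $(1,+),(1,-),\dots,(G,+),(G,-)$. Divide $\mathbb Z_n$ into consecutive batches of $2G+1$ indices, one for each round, and append the remaining index to the last batch.

For $i$ in the batch of round $(j,\sigma)$, put
\[
q_i=\begin{cases}
b_{i+2}-b_i-\sigma u_{j,G+1-l}&\text{if $i$ is in place $2l$ of the batch, }1\le l\le G,\\
b_{i+2}-b_i&\text{otherwise}.
\end{cases}
\]
Consecutive vectors $q_i$ are orthogonal, and $\sum_iq_i=0$. The first and last vectors of a batch lie in the ring space.

\paragraph{Sites and reservoirs.}
There are two \emph{reservoirs} and two groups of sites, indexed by $\sigma=\pm$. The groups contain $N-2n-2G^2-2$ sites in all, and at least $G^2+1$ each, which is possible for $G\ge6$. Each of these multipliers has its own private unit vector $\xi$. Their patterns and gradient entries are
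\begin{align*}
\text{site of group }\sigma:&\quad\phi=\sigma\omega+\sqrt{0.05}\,\xi,&g&=\ip{\phi}{x},\\
\text{reservoir }\sigma:&\quad\phi=-0.1\,\sigma\omega+\sqrt{1.15-1.35\zeta}\,\xi,&g&=\ip{\phi}{x}+0.54-\zeta/4 .
\end{align*}
Single out one site in each group, called its \emph{spare}. Let $f_\sigma$ be the pattern of spare $\sigma$ minus that of reservoir $\sigma$. Its plane component is $\sigma\omega'$, and $\|f_\sigma\|^2=1.2-\zeta/4$.

\paragraph{A closed path.}
Round $(j,\sigma)$ starts at $x=b_i+b_{i+1}+\sigma Y_0$, where $i$ is the first index of its batch. It then adds, in this order,
\begin{equation}\label{path}
f_\sigma;\qquad\text{the vectors $q_i$ of its batch};\qquad\sigma r_{j,1},\dots,\sigma r_{j,G};\qquad-f_\sigma .
\end{equation}
The block components cancel, and the plane component ends at $-\sigma Y_0$. So each round ends where the next one starts, and a period is a closed path. We take its first point as $x^0$.

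At each vertex of the path, the ring component is $b_e+b_{e+1}$, where $q_e$ is the next ring vector to be added. During round $(j,\sigma)$, the component in block $j$ is $-\sigma\sum_{l\ge k}u_{j,l}$ for some $k\in\{1,\dots,G+1\}$, which we call the \emph{front}. The other block components are zero.

\paragraph{Twins.}
The other $2n+2G^2$ multipliers come in couples of \emph{twins}. A couple is specified by an affine function $t(x)=\text{const}-\ip{a}{x}$. Its patterns are $\pm a+10\,\xi$, where the unit vector $\xi$ is private to the couple, and its gradient entries are $\mp t(x)+10\ip{\xi}{x}$. On the path, the last term is zero.

Let $H_i(x)=\text{const}-\ip{q_i}{x}/400$, with the constant chosen so that $H_i$ vanishes right after $q_i$ is added. We use $n$ \emph{ring couples} and $G^2$ \emph{block couples}, given by
\[
t_i=\begin{cases}(0.6-\zeta/2)H_i&\text{if $i$ is first in its batch},\\ H_i-\tfrac12H_{i-1}&\text{otherwise},\end{cases}
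\qquad\quad
t_{j,k}(x)=-0.9\,\ip{r_{j,k}-r_{j,k-1}}{x}.
\]

We need the values of these functions at the vertices. Suppose first that $q_i$ lies in the ring space. Then $H_i$ equals $1$ for $i\in\{e,e+1\}$, $0$ for $i\in\{e-2,e-1\}$ and $1/2$ otherwise. A block component in $q_i$ changes these values by at most $2.1/400$, because $|\ip{u_{j,k}}{x}|\le1+O(\eta^2+1/G)$. For the block couples, the off-diagonal Gram entries and the plane component contribute $O(\eta^2+1/G)$, by \eqref{circle}.

We now fix $\eta$ small and take $N$ large, so that the following holds at every vertex of round $(j,\sigma)$.
\begin{enumerate}
\item[(i)] If $e$ is first in its batch, then $t_e=0.6-\zeta/2$ and $|t_i|\le0.51$ for $i\ne e$. Otherwise, $|t_e-1|\le0.01$ and $|t_i|\le0.6$ for $i\ne e$.
\item[(ii)] If the front is $k\le G$, then $|t_{j,k}-0.9\sigma|\le0.01$. All other block couples have $|t|\le0.01$.
\end{enumerate}
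We may also assume that twins are at squared distance at most $8$. Indeed, this squared distance is $6.48+O(\eta^2)$ for block couples, and it is smaller for ring couples. From here on, implied constants may depend on $\eta$.

\paragraph{Size of the kernel.}
The matrix $K_0$ is the sum of the Gram matrices of the plane components and of the remaining components. The second matrix has $O(1)$ nonzero entries in each row, all of size $O(1)$. The first has trace $2G^2\cdot O(G^{-2})+N\cdot O(G^{-2})=O(1)$. Hence
\begin{equation}\label{size}
\lambda_{\max}(K_0)=O(1).
\end{equation}
Any two patterns are at distance at least $0.05$. For twins this follows from the size of $a$, and for other pairs from the private directions. Thus $\theta$ is bounded below by an absolute constant.

\subsection{The Periodic Run}

At the start of round $(j,\sigma)$, let $G^2$ sites of group $-\sigma$ hold a small mass $\tau>0$ each, and let all other sites be empty. We claim that CSMO, starting with a restart, goes through the following schedule.
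\begin{enumerate}
\item It moves the masses one at a time to empty sites of group $\sigma$, in $G^2$ clipped iterations.
\item It moves mass from reservoir $\sigma$ to an empty site of group $\sigma$, without clipping. By symmetry we may call this site the spare.
\item It selects the ring couples of the batch in order, without clipping.
\item It selects the couples $t_{j,1},\dots,t_{j,G}$, without clipping.
\item It selects the reservoir and the spare again, and is clipped when the spare becomes empty.
\end{enumerate}
We first verify this in the limit $\tau\to0$, where the occupied sites belong to $\IU$ but do not affect the gradient. We show at the same time that stages 2--5 trace the path \eqref{path}.

\paragraph{Directions and steps.}
In feature space, conjugation removes from $\phi_L-\phi_U$ its component along the previous direction. Stage 2 follows a restart and has direction $f_\sigma$. Its violation is $1.2-\zeta/4=\|f_\sigma\|^2$ (see Table~\ref{tab}), so the step is $1$.

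The first vector $q_i$ of the batch is orthogonal to $f_\sigma$, so it is the next direction. After that, conjugating $q_i-q_{i-1}/2$ against $q_{i-1}$ gives $q_i$. Likewise, $r_{j,1}$ is orthogonal to the last $q_i$ of the batch, and conjugating $\sigma(r_{j,k}-r_{j,k-1})$ against $r_{j,k-1}$ gives $\sigma r_{j,k}$.

The gradient stays orthogonal to the previous direction all along a conjugate line. The line minimum is therefore the point where the function $t$ of the selected couple vanishes. In stage 3 this happens when exactly $q_i$ has been added, since then $H_i=H_{i-1}=0$. In stage 4 it happens when exactly $\sigma r_{j,k}$ has been added, by \eqref{rotor}.

Finally, $r_{j,G}=u_{j,G}$ is orthogonal to $f_\sigma$, so stage 5 has direction $-f_\sigma$. Its violation is $1.32>\|f_\sigma\|^2$, so the step is clipped at $1$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
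&Stages 1 and 2&First step of stage 3&Stage 5\\
\midrule
Spare $\sigma$&$-0.6$&$-0.55+\zeta$&$0.65+\zeta$\\
Other sites of group $\sigma$&$-0.6$&$-0.6+\zeta$&$0.6+\zeta$\\
Sites of group $-\sigma$&$0.6$&$0.6-\zeta$&$-0.6-\zeta$\\
Reservoir $\sigma$&$0.6-\zeta/4$&$-0.55+\zeta$&$-0.67+\zeta$\\
Reservoir $-\sigma$&$0.48-\zeta/4$&$0.48-0.15\zeta$&$0.6-0.15\zeta$\\
Extreme twins&$\pm(0.6-\zeta/2)$&$\pm(0.6-\zeta/2)$&$\pm(0.6-\zeta/2)$\\
\bottomrule
\end{tabular}
\caption{Gradient entries at the moment of selection in round $(j,\sigma)$, in the limit $\tau\to0$.}\label{tab}
\end{table}

\paragraph{First order selection.}
Table~\ref{tab} follows from the definitions and from (i) and (ii). Recall that an empty site is not in $\IU$. Also, for $\tau>0$, an occupied site has a strictly larger gradient entry than an empty site of the same group. The table then shows that the scheduled pair is chosen in stages 1, 2 and 5 and in the first step of stage 3.

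In the rest of stage 3 and in stage 4, the entries of all sites and reservoirs lie in $[-0.7,0.7]$, since $|\ip{\omega}{x}|\le0.6+\zeta$. In stage 3 the scheduled couple has $|t|\ge0.99$ and the others have $|t|\le0.91$. In stage 4 the corresponding numbers are $0.89$ and $0.6$. So the scheduled pair is chosen there too. Every scheduled pair has violation greater than $1$.

\paragraph{Second order selection.}
The index $L$ is the same, and the scheduled pair has score at least $1/8$. A pair formed by a twin and any multiplier other than its partner has squared distance at least $100$, and hence score below $0.05$. This settles stages 3 and 4, and it rules out the twins in the other stages. The remaining candidates compare as follows.
\begin{itemize}
\item In stage 1, the scheduled score is $1.44/(0.1+4\|\omega\|^2)>10$. The reservoirs score less than $2$.
\item In stage 2, the scheduled score is $1.2-\zeta/4$. The other reservoir scores less than $1$. In this stage and the previous one, the scores of the occupied sites of group $\sigma$ tend to $0$ with $\tau$.
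\item In stage 5, the spare gives violation $1.32$. The other occupied sites and the other reservoir give at most $1.27$, and they are no closer to reservoir $\sigma$ than the spare is.
\end{itemize}

\paragraph{Stability.}
All the inequalities that decide selection and clipping are strict, except for comparisons between sites of the same group. Those are decided by the masses of the sites, and ties between equal masses do not matter, by symmetry. Within the schedule, directions and steps depend continuously on the kernel matrix and the gradient.

Hence CSMO follows the schedule for any given finite number of periods once $\tau$ is small enough, and its iterates tend to those of the limit run as $\tau\to0$. The same holds for one period after a small change of the kernel matrix and the initial gradient, as long as the change is invariant under permutations within each group.

\paragraph{Displacement over a period.}
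Let $V$ be the span of the vectors $e_i-e_{i'}$, where $i,i'$ are twins. Let $\delta$ be the change in $z$ over one period of the limit run. Stages 2 and 5 cancel, so $\delta\in V$. Stage 4 changes each multiplier by $O(G)$, and its two occurrences for a given $j$ cancel exactly.

In stage 3, the first step is $200/(0.6-\zeta/2)$ times the selected direction $d$. Each later step is $200\,d$ plus half the previous step. So each ring twin changes by a nonzero amount of size $O(1)$. Let $g^0$ be the gradient at $x^0$. Since the path is closed, $K_0\delta=0$, and the decrease of the objective over a period is $\Gamma=-g^0\cdot\delta$. Each step of stage 3 contributes $\|q_i\|^2/2\ge200$ to it. Thus
\begin{equation}\label{delta}
K_0\delta=0,\qquad\|\delta\|_\infty=O(1),\qquad\|\delta\|^2=O(n),\qquad\Gamma\ge200\,n .
\end{equation}

Moreover, $\delta$ spans $V\cap\ker K_0$. To see this, note that the vectors $a$ of the couples arise from the $q_i$ and $r_{j,k}$ by an invertible triangular transformation. In a linear relation among the latter, the ring components force $q_i$ and $q_{i+2}$ to have the same coefficient. Since $n$ is odd, all the $q_i$ have the same coefficient. Their sum is zero and the $u_{j,k}$ are independent, so the coefficients of the $r_{j,k}$ vanish.

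\begin{proof}[Proof of Proposition~\ref{lower}(b)]
Give the sites label $+1$ and put $\beta_i=z_i$ for them. Give opposite labels to the twins of each couple, and also to the two reservoirs, and put $\beta_i=z_i+y_iC/2$ for these. Choose $s$ so that the gradient is the one prescribed above. This is a problem of the form \eqref{dual}.

Start at $z=0$, modified by placing the $G^2$ masses $\tau$ in group $-$ and subtracting their total from one twin. In the limit $\tau\to0$ we have $\Delta_0=1.2$, and $\|z\|_\infty=O(J+G)$ during the first $J$ periods. Since $C\ge N$, the new bounds are not reached during a number of periods proportional to $C$. Each period has at least $2G^3$ iterations, all with violation greater than $1$. Taking $\tau$ small enough completes the proof.
\end{proof}

\subsection{A Positive Definite Problem}

We now add a small curvature in such a way that one period multiplies the whole iterate by a constant.

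\begin{proof}[Proof of Proposition~\ref{lower}(a)]
Put
\[
K_1=\frac{g^0(g^0)^{\top}}{\Gamma}+A\Big(I-\frac{\delta\delta^{\top}}{\|\delta\|^2}\Big),\qquad K_\varepsilon=K_0+\varepsilon K_1\quad(|\varepsilon|\text{ small}).
\]
Then $K_1\delta=-g^0$. As $A\to\infty$, the smallest eigenvalue of $K_1$ tends to its Rayleigh quotient at $\delta$, which is $\Gamma/\|\delta\|^2$. By \eqref{size} and \eqref{delta}, we can fix $A$ so that, for small $\varepsilon>0$,
\begin{equation}\label{spec}
\lambda_{\min}(K_\varepsilon)\ge c_1\varepsilon,\qquad\lambda_{\max}(K_\varepsilon)\le c_2,
\end{equation}
with absolute constants $c_1,c_2>0$. Pattern distances only increase, so $\theta$ stays bounded below. The matrix $K_\varepsilon$ is invariant under permutations within each group of sites. Our objective is $\frac12z\cdot K_\varepsilon z$, whose minimum is $z=0$.

\emph{The period map.} Given any initial gradient $g$, carry out stages 2--5 of all the rounds with Hessian $K_\varepsilon$, ignoring selection and feasibility. That is, use the scheduled pairs, restart before each stage 2, minimize exactly along each line in stages 2--4, and take in stage 5 the step that brings the spare back to zero. This step also restores the reservoir, because the sum of the two multipliers never changes.

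The total change $E_\varepsilon(g)$ in $z$ therefore lies in $V$. The directions do not depend on $g$, so $E_\varepsilon$ is linear. It is smooth in $\varepsilon$ near $0$, since no denominator vanishes at $\varepsilon=0$. Also, $E_0(g^0)=\delta$. We look for $\hat z\in V\cap\delta^\perp$ and a scalar $\lambda$ with
\begin{equation}\label{eigen}
E_\varepsilon(g^0+K_\varepsilon\hat z)=\lambda(\delta-\varepsilon\hat z).
\end{equation}
At $\varepsilon=0$, a solution is $(\hat z,\lambda)=(0,1)$. To apply the implicit function theorem, we must show that the linear map $(\hat z,\lambda)\mapsto E_0(K_0\hat z)-\lambda\delta$ is injective, as its domain has the same dimension as $V$.

\emph{Injectivity.} Suppose that $E_0(K_0\hat z)=\lambda\delta$. Then the schedule, applied to the function $\frac12\|x\|^2$ from the point $x=\sum_i\hat z_i\phi_i$, returns to $x$ after one period. This point is in the span of the $q_i$ and $r_{j,k}$, so it has no private component. The same is true at the start of every round. Put
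\[
W=I-\frac{\omega'(\omega')^{\top}}{1.2-\zeta/4},\qquad\text{so that}\quad 0\prec W\preceq I .
\]
Stage 2 changes the non-private part of $x$ into $Wx$. Stages 3 and 4 apply to it a product $\Pi$ of orthogonal projections, onto the hyperplanes normal to the vectors $q_i$ and $r_{j,k}$ of the round. Stage 5 undoes the displacement of stage 2. A round thus maps $x$ to $x'=x+(\Pi-I)Wx$, and
\[
\ip{x'}{Wx'}-\ip{x}{Wx}\le2\ip{Wx}{x'-x}+\|x'-x\|^2=\|\Pi Wx\|^2-\|Wx\|^2\le0 .
\]
Since the period returns to its starting point, equality holds in every round. Then each projection fixes $Wx$, and $x'=x$. So $Wx$ is orthogonal to all the $q_i$ and $r_{j,k}$, and hence to $x$. This gives $x=0$, that is, $\hat z\in V\cap\ker K_0$. As $\hat z\perp\delta$, we conclude that $\hat z=0$ and $\lambda=0$.

\emph{The slow run.} Equation \eqref{eigen} therefore has solutions with $\hat z\to0$ and $\lambda\to1$ as $\varepsilon\to0$. Put $z^0=\hat z-\delta/\varepsilon$. Its gradient is $g^0+K_\varepsilon\hat z$, which tends to $g^0$. For small $\varepsilon$, all the strict inequalities of the schedule thus hold during the first period. By \eqref{eigen}, this period ends at $(1-\lambda\varepsilon)z^0$. Every later period is a scaled copy of the first, so the strict inequalities hold there as well.

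Convert the problem to the form \eqref{dual} as in part (b). The sublevel sets are bounded, so we can take $C$ large enough for the new bounds never to be reached. Given $\bar k$, add the masses $\tau$ to $z^0$ as before. For small $\tau$, CSMO follows the schedule for $\lceil\bar k/(2G^3)\rceil$ periods, and $1\le\Delta_0\le2$.

We have $\frac12z^0\cdot K_\varepsilon z^0=\Gamma/(2\varepsilon)+o(1)$ as $\varepsilon\to0$, and $(1-\lambda\varepsilon)^2\ge e^{-3\varepsilon}$ for small $\varepsilon$. Each period has at least $2G^3$ iterations, and the gap does not increase. Therefore
\[
h_k\ge\frac{\Gamma}{4\varepsilon}\exp\Big(-3\varepsilon\Big\lceil\frac{k}{2G^3}\Big\rceil\Big)\qquad(0\le k\le\bar k).
\]
Finally, take $\varepsilon=c_2/(c_1\kappa)$. By \eqref{spec}, the condition number is at most $\kappa$ and $1/\varepsilon\ge c_1/\lambda_{\min}(K_\varepsilon)$. Since $\Gamma\ge200n$, and both $n$ and $G^2$ are of order $N$, the claim follows.
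\end{proof}

\section{Discussion}

We have shown that Conjugate SMO converges linearly on every problem of the form \eqref{dual}, with either selection rule and from any feasible point. For positive definite kernels with a large condition number, the worst-case number of iterations per digit is of exact order $\kappa N^{3/2}$. This holds for the first order rule, and for the second order rule among problems whose pattern distances are comparable. The rule of \citet{ramesh} based on steepest descent in the $1$-norm needs $O(\kappa N)$ iterations per digit, so no analysis of CSMO can match its worst-case bound.

The long moves in our examples are made possible by conjugacy. Suppose that plain SMO goes from $\beta^k$ to $\beta^{k'}$. Then $\|\beta^{k'}-\beta^k\|_1\le2\sum_j\rho_j\le4(h_k-h_{k'})/\min_jv_j$. Expanding $\Theta$ at $\beta^{k'}$ and using \eqref{lin} gives
\[
\|w^{k'}-w^k\|^2\le2\Big(1+\frac{2\Delta_{k'}}{\min_jv_j}\Big)(h_k-h_{k'}).
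\]
While the violations remain comparable, plain SMO can thus move $w$ a distance $G$ only by lowering $\Theta$ by an amount of order $G^2$. In stage 4, CSMO does so with a decrease of order $G$.

Some questions remain. Our lower bounds use a warm start and general values $s_i$, and part (a) does not estimate how large $\kappa$ must be in terms of $N$. They do not exclude a better bound for classification problems started at zero. We have not shown that the factor $1/\theta$ is needed for the second order rule. Finally, when the dual minimum is not unique, we have proved linear convergence of the gap, the primal vector and the distance to $\mathcal B^*$, but not convergence of the multipliers to a single point.

\end{document}
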